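\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Lcan}{\mathcal{L}^{\mathrm{C}}}
\newcommand{\Lml}{\mathcal{L}^{\mathrm{ML}}}
\newcommand{\Lres}{\mathcal{L}^{\mathrm{ML}}_R}
\newcommand{\D}{\mathcal{D}}
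\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Likelihood Maximization Vertex Nomination Is Consistent Only at the Extremes:\\ The Gap Between Graph Matching and Bayes Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vertex nomination scheme is consistent if its mean average precision asymptotically equals that of the Bayes optimal scheme. Maximum likelihood (ML) nomination is known to be consistent in stochastic block models whose signal is so strong that both precisions tend to one. We treat the intermediate regime. For any fixed number of blocks, in dense or bounded-degree graphs, with any diverging number of seeds, and under explicit nondegeneracy conditions, we prove that ML nomination is inconsistent whenever the optimal precision stays strictly between chance and one. When a constant fraction of the vertices are seeds, this gives an exact criterion: ML nomination is consistent if and only if the signal-to-noise ratio has no finite positive limit point. The loss persists under reweighting the likelihood, estimating the parameters, breaking ties optimally and reordering the estimated block. Without seeds, we deduce that minimum bisection is strictly less accurate than the optimal estimator at every finite signal-to-noise ratio above the Kesten--Stigum threshold, at every degree.
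\end{abstract}

\section{Introduction and Background}
\label{S:intro}

Many networks, whether of neurons, people or web pages, are organized into communities, and often an analyst cares about only one of them. Given a few known members and nonmembers, the task of \emph{vertex nomination} is to rank the other vertices so that further members come first \citep{fishkind2015,yoder2020}. In the stochastic block model the best ranking is the \emph{canonical} scheme $\Lcan$, which sorts vertices by their posterior probability of membership. It requires a sum over all labelings. The likelihood maximization scheme $\Lml$ replaces that sum by its largest term, which is found by solving a seeded graph matching problem.

Does this replacement cost anything in large graphs? \citet{llfp2016} called a scheme \emph{consistent} if its mean average precision approaches that of $\Lcan$. They proved consistency of $\Lml$, and of a restricted-focus variant $\Lres$, under conditions that force the precision to one. They chose their definition so that it would also apply when the optimal precision stays below one, but their theorems do not reach that case. It is the case suggested by their simulations, in which the signal is weakened as the graph grows.

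In this paper we show that there the answer is negative. In a regular sequence of block models (Definition~\ref{def:reg}), neither scheme can be consistent unless the optimal scheme is asymptotically perfect or asymptotically no better than chance (Theorem~\ref{thm:main}). With linearly many seeds this condition is also sufficient, and it can be read off from the parameters (Theorem~\ref{thm:iff}). The obstruction applies to a large class of schemes based on graph matching, including those with estimated parameters (Theorem~\ref{thm:general}). It also applies to community detection without seeds, where it shows that minimum bisection is strictly suboptimal throughout the partial recovery regime (Theorem~\ref{thm:bisection}).

The proofs do not compute the limiting precision of either scheme, and do not need these limits to exist. They show that the optimal decisions violate a monotonicity property that every maximizer of a graph matching objective has.

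\medskip
\noindent{\bf Notation:} We write $[K]=\{1,\dots,K\}$, and $\Delta$ for the set of probability vectors in $\R^K$. Unmarked norms are $\ell_1$ norms. The oscillation $\osc$ of a vector or matrix is its largest entry minus its smallest. Logarithms, exponentials and products of vectors are entrywise. Limits are as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. A statement holds w.h.p.\ on an event $E_n$ if the probability that $E_n$ occurs and the statement fails tends to zero.

\subsection{Background}

\begin{definition}
Let $n_1+\dots+n_K=n$ and let $\Lambda\in(0,1)^{K\times K}$ be symmetric. In the seeded stochastic block model, the labeling $b:V=[n]\to[K]$ is uniform among those with $n_k$ vertices in each block $k$. Given $b$, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\Lambda_{b_i,b_j}$. The seed set $S$ is a uniform subset of size $m$, independent of $(b,A)$. The observed data are $\D=(A,S,b_{|S})$.
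\end{definition}

For schemes that ignore the names of the vertices, taking $b$ uniform is the same as fixing it. Let $U=V\setminus S$ and $u=|U|$, and let $u_k$ be the number of nonseeds in block $k$. Block $1$ is the block of interest. A nomination scheme computes from $\D$, and possibly from auxiliary randomness $\omega$, an ordering $\calL:U\to[u]$. Its average precision is
\begin{equation}\label{eq:AP}
\AP(\calL)=\frac1{u_1}\sum_{i=1}^{u_1}\frac1i\sum_{j=1}^i\one\{b_{\calL^{-1}(j)}=1\},
\end{equation}
taken to be $0$ if $u_1=0$. Let $p_j\in\Delta$ be the posterior law of $b_j$ given $\D$. The canonical scheme $\Lcan$ lists $U$ in decreasing order of $p_j(1)$, and it maximizes $\e\AP$ \citep{fishkind2015}.

\begin{definition}[\citealp{llfp2016}]
A scheme $\calL$ is consistent if $\e\AP(\Lcan)-\e\AP(\calL)\to0$.
\end{definition}

\noindent This is different from the two-graph notion of consistency studied by \citet{llp2019}.

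Likelihood methods are well understood when the signal-to-noise ratio diverges. They recover the blocks \citep{bickel2009}, attain the exact recovery threshold \citep{abh2016,cerqueira2023}, and attain the minimax error exponent \citep{zhangzhou2016}. At bounded signal-to-noise ratio, the optimal performance is known for two symmetric blocks \citep{mns2016,dam2017,yu2022}.

That maximization should lose to posterior marginalization in this regime is an old idea in statistical physics. It goes back to finite-temperature decoding \citep{rujan1993,nishimori1993}, and for block models it is argued by \citet{decelle2011} and \citet{zhangmoore2014}. \citet{jmr2016} predicted the size of the loss in $\mathbb{Z}_2$ synchronization by the replica method, and \citet{montanari2026} discusses the question and its relation to the Parisi formula. Minimum bisection is also known to fail in very sparse graphs whose giant component is small \citep{abbe2018}. A strict loss is not automatic, however. In spherical tensor PCA the ML estimator attains the optimal correlation \citep{jlm2020}, and Remark~\ref{rem:exceptions} gives block models in which $\Lml$ loses nothing. We know of no earlier proof of a strict loss for general block models, or throughout the bounded-degree regime.

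\section{Graph Matching and Likelihood-Based Nomination}
\label{S:SGM}

Let $W_{kl}=\Lambda_{kl}/(1-\Lambda_{kl})$ be the matrix of odds, and let $B=\log W$. Let $\mathcal B$ be the set of labelings that have the prescribed block sizes and agree with $b$ on $S$. Since the block sizes are fixed,
\begin{equation}\label{eq:post}
\p(b=\phi\mid\D)\ \propto\ \exp\Big(\sum_{i<j}A_{ij}B_{\phi(i),\phi(j)}\Big),\qquad \phi\in\mathcal B .
\end{equation}
Maximizing the exponent is the problem of matching $A$, with seeds, to the weighted graph that has weight $B_{kl}$ between blocks $k$ and $l$.

\subsection{The $\Lml$ and $\Lres$ Schemes}

The scheme $\Lml$ takes a maximizer $\hat\phi$ of \eqref{eq:post} and lists first the $u_1$ nonseeds with $\hat\phi(i)=1$. It orders them by the geometric mean of the likelihood ratios obtained by exchanging the label of $i$ with that of a nonseed outside the estimated block, smallest first. The scheme $\Lres$ does the same using only the edges between $S$ and $U$, which makes the matching a linear assignment problem. As in the consistency proofs of \citet{llfp2016}, $\hat\phi$ is an exact maximizer.

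Our lower bounds use only the set $T$ of the first $u_1$ nominees. Let $T^*$ be that set for $\Lcan$, and define the \emph{deficit} of a scheme by
\[
D(\calL)=\sum_{j\in T^*}p_j(1)-\sum_{j\in T}p_j(1)\ \ge0 .
\]
Thus $\e D(\calL)$ is the expected number of additional vertices of interest among the first $u_1$ canonical nominees. The analogous deficit of the first $i$ nominees is nonnegative, and it changes by at most one with $i$. For $i\le u_1$ it is therefore at least $(D(\calL)-(u_1-i))_+$. Substituting in \eqref{eq:AP} and using Jensen's inequality gives
\begin{equation}\label{eq:gap}
\e\AP(\Lcan)-\e\AP(\calL)\ \ge\ \frac12\Big(\frac{\e D(\calL)}{n}\Big)^2 .
\end{equation}

\section{When $\Lml$ and $\Lres$ Are Consistent}
\label{S:consis}

We now state the main results. All proofs are in the Appendix. The matrix $\Lambda$ may vary with $n$, and we put
\[
\rho=\max_{k,l}\Lambda_{kl},\qquad c=\osc(B),\qquad s=n\rho c^2 .
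\]
Under the conditions below, degrees are of order $n\rho$. The number $s$ is the signal-to-noise ratio: it is the order of the divergence between the laws of one row of $A$ under two different labels of its vertex.

\begin{definition}\label{def:reg}
A sequence of seeded block models is regular if, for some constant $\kappa>0$,
\begin{itemize}
\item[i.] $K\ge2$ is fixed, $n_k/n\to\pi_k>0$ for each $k$, $m\to\infty$, and $\limsup m/n<1$;
\item[ii.] $\rho\le1-\kappa$ and $0<c\le1/\kappa$;
\item[iii.] $|B_{11}-B_{k1}|\ge\kappa c$ for every $k\ne1$;
\item[iv.] $\osc(\log Wx-\log Wy)\ge\kappa c\,\|x-y\|$ for all $x,y\in\Delta$;
\item[v.] either $n\rho\to\infty$, or $(\Lambda\pi)_k/(\Lambda\pi)_1\to1$ for every $k$.
\end{itemize}
\end{definition}

Condition iii is a quantitative form, for the block of interest, of the assumption $\Lambda_{kk}\ne\Lambda_{kl}$ of \citet{llfp2016}. Condition iv says that $W$ has full rank on the scale of its contrast. For $K=2$ it says that $|B_{11}+B_{22}-2B_{12}|$ has order $c$. Condition v asks for equal expected degrees only if the degrees do not diverge. Given ii, conditions iii--v hold for every planted partition model with equal blocks, assortative or not. The number of seeds may diverge arbitrarily slowly. A random list has $\e\AP\to\pi_1$, so $\pi_1$ is the chance level.

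\begin{theorem}\label{thm:main}
Consider a regular sequence with
\begin{equation}\label{eq:middle}
\pi_1<\liminf\e\AP(\Lcan)\le\limsup\e\AP(\Lcan)<1 .
\end{equation}
Then, for both $\calL=\Lml$ and $\calL=\Lres$,
\[
\liminf\big(\e\AP(\Lcan)-\e\AP(\calL)\big)>0 .
\]
Consequently, if either scheme is consistent along a regular sequence, then every limit point of $\e\AP(\Lcan)$ is $\pi_1$ or $1$.
\end{theorem}

\begin{theorem}\label{thm:iff}
For a regular sequence with $\liminf m/n>0$, the following are equivalent:
\begin{itemize}
\item[a.] $\Lml$ is consistent;
\item[b.] $\Lres$ is consistent;
\item[c.] $\e\AP(\Lcan)$ has no limit point in $(\pi_1,1)$;
\item[d.] $s$ has no limit point in $(0,\infty)$.
\end{itemize}
\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows. Take a nonseed $v$ and add edges from $v$ to vertices that belong comfortably to $T^*$. If ML is consistent, it gives almost all of these vertices the label $1$. The likelihood then registers only how many edges were added, and optimality forces $B_{\hat\phi(v),1}$ to be essentially nondecreasing in that number. The posterior also registers how certain the labels of the new neighbors are. We construct three such modifications, with increasing numbers of edges, for which the canonical scheme accepts $v$, rejects it, and accepts it again. By condition iii, no monotone rule can follow this pattern. Each modified graph is contiguous to the original one, so a consistent scheme would have to follow it.

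To predict the posterior in the modified graphs, we need the labels of typical vertices to be nearly independent given $\D$. Such statements are usually obtained from the pinning lemma \citep{montanari2008,ckpz2018}, which averages over the amount of revealed information. We need one for the given number of seeds and for every parameter value, including those at a phase transition. Lemma~\ref{lem:stable} obtains it from the fact that one mislabeled seed among many is undetectable. The method is in the spirit of the cavity method and of stochastic stability \citep{aizenman1998}. The monotonicity that we use is that of subgradients of a convex function \citep{rockafellar1966}.

\begin{remark}\label{rem:exceptions}
Neither iv nor v can be deleted from Theorem~\ref{thm:main}. Let $K=2$.

First suppose that $B_{kl}=\theta_k+\theta_l$ with $\theta_1>\theta_2$. Up to a constant, the exponent in \eqref{eq:post} is $\theta_1-\theta_2$ times the total degree of $\phi^{-1}(1)$. Both $\Lml$ and $\Lcan$ then nominate by degree, and they have the same precision. If $n\rho\to\infty$ and $s=\Theta(1)$, the degree is informative but not decisive, so \eqref{eq:middle} holds. Only iv fails.

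Next let $n\Lambda=M$ be fixed and nonsingular, with $M_{11}<M_{12}<M_{22}$ so small that w.h.p.\ more than $u_1$ nonseeds are isolated. Moving the label $1$ from a nonisolated vertex to an isolated one strictly increases the likelihood. Both schemes therefore fill their first $u_1$ places with isolated vertices, and both precisions tend to $\pi_1e^{-(M\pi)_1}/\sum_k\pi_ke^{-(M\pi)_k}\in(\pi_1,1)$. Only v fails.
\end{remark}

\section{Inconsistency When the Model Parameters Are Unknown or Tuned}
\label{S:unknown}

In practice $B$ is estimated from the seeds. One might also hope to repair $\Lml$ by changing $B$, by giving the seed edges more weight, or by ordering the estimated block more carefully. None of this restores consistency.

\begin{definition}\label{def:matching}
A matching scheme is specified by a symmetric $K\times K$ matrix $\widehat B$ and a function $h:[K]^V\to[-\infty,\infty)$, not identically $-\infty$. Both may depend on $\omega$, on the seeds and their labels, and on the edges incident to seeds. We require that
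\begin{itemize}
\item[i.] for some constant $\kappa'>0$, w.h.p.\ $\min_{k\ne1}|\widehat B_{11}-\widehat B_{k1}|\ge\kappa'\osc(\widehat B)>0$;
\item[ii.] the scheme selects, by any rule that may use all of $(\D,\omega)$, a maximizer $\hat\phi$ of
\begin{equation}\label{eq:obj}
\Psi_A(\phi)=\sum_{\{i,j\}\subset U}A_{ij}\widehat B_{\phi(i),\phi(j)}+h(\phi);
\end{equation}
\item[iii.] the set of its first $u_1$ nominees differs from $U\cap\hat\phi^{-1}(1)$ in $o_\p(n)$ vertices.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:general}
Along a regular sequence satisfying \eqref{eq:middle}, every matching scheme $\calL$ has $\liminf\e D(\calL)/n>0$, and is therefore inconsistent.
\end{theorem}

The scheme $\Lml$ is a matching scheme: take $\widehat B=B$, and let $h$ be the contribution of the seed edges on $\mathcal B$ and $-\infty$ elsewhere. So is the plug-in scheme of \citet{llfp2016}, which estimates $\Lambda$ and the block sizes from the seeds, provided that $m/\sqrt n\to\infty$. Indeed, \eqref{eq:middle} implies $s=\Theta(1)$ (Lemma~\ref{lem:extremes}), so $\widehat B-B=O_\p(1/(m\sqrt\rho))=o_\p(c)$, and the estimated sizes are correct up to $o_\p(n)$.

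\section{Community Detection Without Seeds}
\label{S:gen}

Because Theorem~\ref{thm:general} needs so few seeds, it can be transferred to the classical problem with none. Let $n$ be even, let $b\in\{\pm1\}^n$ be a uniform bisection, and let the edge probabilities be $\Lambda_{\rm in}$ within the two blocks and $\Lambda_{\rm out}$ between them. Put
\[
\bar\rho=\frac{\Lambda_{\rm in}+\Lambda_{\rm out}}2,\qquad
\lambda=\frac{n(\Lambda_{\rm in}-\Lambda_{\rm out})^2}{4\bar\rho(1-\bar\rho)} .
\]
The accuracy of $\phi\in\{\pm1\}^n$ is $\acc(\phi)=\frac12+|\langle\phi,b\rangle|/(2n)$. Let $\acc^*$ be the largest expected accuracy of an estimator based on $A$. The ML estimators are the minimum bisections of the graph if $\Lambda_{\rm in}>\Lambda_{\rm out}$, and the maximum bisections otherwise.

\begin{theorem}\label{thm:bisection}
Assume condition ii of Definition~\ref{def:reg}, $\lambda=\Theta(1)$, and $\liminf\acc^*>1/2$. Then every ML estimator $\hat\phi$, however its ties are broken, satisfies
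\[
\liminf\big(\acc^*-\e\acc(\hat\phi)\big)>0 .
\]
\end{theorem}

The hypothesis on $\acc^*$ holds for every fixed $\lambda>1$, that is, above the Kesten--Stigum threshold. This is due to \citet{massoulie2014} and \citet{mns2018} at constant degree, and to \citet{dam2017} at diverging degree.

\section{Discussion and Future Work}

For regular block models, likelihood maximization can match the canonical scheme only when nomination is asymptotically perfect or asymptotically hopeless. In between it loses a positive fraction of the vertices of interest, even if the graph matching problem is solved exactly. This supports approximating the posterior itself, as the sampling scheme of \citet{yoder2020} does.

Several questions remain. Our argument uses compactness and gives no explicit size for the gap. It concerns exact maximizers, so it says nothing about the local optima returned by practical graph matching algorithms. We expect, but have not proved, that every labeling within $o(n)$ of the maximal log-likelihood is suboptimal as well. We prove the sufficiency half of Theorem~\ref{thm:iff} only for linearly many seeds. Finally, Remark~\ref{rem:exceptions} shows that bounded-degree models with unequal expected degrees need a finer classification.

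\appendix
\section{Proof Details}

Throughout, $v$ is a uniform element of $U$, independent of $(b,A,\omega)$ given $S$. The set $S$ is included in all conditioning. We write $p_j(A')$ for the posterior marginal computed from \eqref{eq:post} with a graph $A'$ and the original seeds, so that $p_j=p_j(A)$. Let
\[
\F=(v,\ b_{|S},\ A\text{ with the row and column of $v$ removed}),\qquad \bar p_j=\p(b_j=\cdot\mid\F).
\]
Under condition i, $u=\Theta(n)$ and $u_k/u\to\pi_k$ in probability. Under condition ii, every entry of $\Lambda$ has order $\rho$, and $|\Lambda_{kl}-\Lambda_{k'l'}|$ has order $\rho|B_{kl}-B_{k'l'}|$. In particular the $\chi^2$-divergence between any two edge laws is $O(\rho c^2)=O(s/n)$. The letter $C$ denotes constants independent of $n$.

\subsection{Stability of the posterior}

\begin{lemma}\label{lem:stable}
Assume conditions i and ii and $s=O(1)$.
\begin{itemize}
\item[a.] Uniformly over $f:[K]^V\to[-1,1]$, we have $\e\big(\e[f(b)\mid\D]-\e[f(b)\mid\F]\big)^2\to0$. In particular $u^{-1}\sum_{j\in U}\e\|p_j-\bar p_j\|\to0$. This part also holds when $m=0$.
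\item[b.] Let the weights $\alpha_j\in[-1,1]$ be functions of $\D$ and of randomness independent of $(b,A)$. Uniformly over such weights, for each $k$,
\[
\e\Big|\frac1u\sum_{j\in U}\alpha_j\big(\one\{b_j=k\}-p_j(k)\big)\Big|\to0 .
\]
\item[c.] For fixed $t$ and independent uniform $j_1,\dots,j_t\in U$, the posterior law of $(b_{j_1},\dots,b_{j_t})$ is within $o_\p(1)$ of $p_{j_1}\otimes\dots\otimes p_{j_t}$.
\item[d.] For $\delta>0$, $\p(\min_kp_v(k)<\delta)\le C\sqrt\delta+o(1)$. If $s\to0$, then $p_v\to\pi$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Obtain $A'$ from $A$ by replacing the row of $v$ with independent Bernoulli$(\rho)$ variables. Given $b$, and with $v$ not revealed, the law of $A'$ has density $u^{-1}\sum_{w\in U}L_w$ with respect to that of $A$. Here $L_w$ is a product, over the pairs containing $w$, of independent factors of mean one and variance $O(1/n)$. Thus $\e L_w^2\le C$. For $w\ne w'$ the two products have one pair in common, so $\e L_wL_{w'}=1+O(1/n)$. The density therefore has variance $O(1/n)$, and the laws of $(b,A')$ and $(b,A)$ are within $o(1)$ in total variation.

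It follows that the function $\e[f(b)\mid\D]$, evaluated at $A'$ in place of $A$, has the same mean squared error up to $o(1)$. This estimator uses only $\F$ and independent noise. So the minimum mean squared errors given $\F$ and given $(\D,v)$ differ by $o(1)$. By Pythagoras' theorem, their difference is the quantity in (a).

(b) Let $L_{ww'}$ be the likelihood ratio of $A$ between the labeling $b$ with the labels of $w,w'$ exchanged and the labeling $b$ itself. As above,
\begin{equation}\label{eq:swap}
\e[L_{ww'}\mid b]=1,\qquad \e[L_{ww'}^2\mid b]\le e^{Cs},
\end{equation}
and two such ratios for disjoint pairs of vertices have covariance $O(1/n)$, since they share only four entries of $A$. Take a uniform seed $w$, and let $b'$ be $b$ with the labels of $w$ and $v$ exchanged. The law of $(b',A)$ has density $(mu)^{-1}\sum_{w\in S,w'\in U}L_{ww'}$ with respect to that of $(b,A)$. Its variance is $O(1/m+1/u)\to0$.

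Fix $j\in U$. By the preceding paragraph, the posterior marginal of $j$ computed from $(A,b'_{|S})$ estimates the indicator vector of $b'_j$ with the optimal mean squared error, up to $o(1)$. Now $b'_j=b_j$ unless $v=j$. Moreover, given $(b,A,w)$, the label $b'_w=b_v$ has law $\pi+o_\p(1)$, so at a further cost of $o(1)$ it can be replaced by an independent draw from $\pi$. The resulting estimator does not use $b_w$. By symmetry we may now fix $w$. Let $\D^-=(A,b_{|S\setminus\{w\}})$, with posterior marginals $p^-_j$. Pythagoras' theorem gives $\e\|p_j-p_j^-\|\to0$. Hence
\[
\Cov\big(\one\{b_j=k\},\one\{b_w=k\}\mid\D^-\big)=\e\big[(p_j(k)-p_j^-(k))\one\{b_w=k\}\mid\D^-\big]\to0
\]
in $L^1$. The vertices of $U\cup\{w\}$ are exchangeable in the experiment $\D^-$, so the same holds for any two distinct vertices of $U$.

Expanding the second moment now proves the claim with $p^-_j$ in place of $p_j$, for weights that do not depend on $b_w$. General weights are handled by summing over the $K$ possible values of $b_w$. Finally replace $p_j^-$ by $p_j$.

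(c) We use induction on $t$, as in \citet{bapst2016}. Condition on $j_1,\dots,j_{t-1}$, and let $f$ be the indicator that their labels take prescribed values. Let $\alpha_j$ be the sign of $\Cov(f,\one\{b_j=k\}\mid\D)$. The average over $j\in U$ of the absolute values of these covariances is
\[
\e\Big[f\cdot\frac1u\sum_{j\in U}\alpha_j\big(\one\{b_j=k\}-p_j(k)\big)\,\Big|\,\D\Big],
\]
which tends to zero in $L^1$ by (b).

(d) Let $E$ be an event determined by $(\D,v)$, and let $w$ be uniform in $U\setminus\{v\}$. Exchanging the labels of $v$ and $w$ gives
\[
\pi_k\p(E)+o(1)=\p(E,\,b_w=k)=\e\big[\one_E\one\{b_v=k\}L_{vw}\big].
\]
For $E=\{p_v(k)<\delta\}$ we have $\p(E,b_v=k)\le\delta$, so the right side is at most $C\sqrt\delta$ by \eqref{eq:swap} and the Cauchy--Schwarz inequality. If $s\to0$, then $L_{vw}\to1$ in $L^2$, and so $\e[\one_E(p_v(k)-\pi_k)]\to0$ uniformly in $E$.
\end{proof}

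\subsection{The extreme regimes}

Write $I=\e|p_v(1)-\pi_1|$.

\begin{lemma}\label{lem:extremes}
The following hold along any regular sequence.
\begin{itemize}
\item[a.] If $I\to0$, then $\e\AP(\calL)\to\pi_1$ for every scheme. This is the case if $s\to0$. If $\liminf I>0$, then $\liminf\e\AP(\Lcan)>\pi_1$.
\item[b.] If $s=O(1)$, then $\limsup\e\AP(\Lcan)<1$.
\item[c.] If $s\to\infty$, then $\e\AP(\Lcan)\to1$. If also $m=\Theta(n)$, the same holds for $\Lml$ and $\Lres$.
\item[d.] If $s=\Theta(1)$ and $m=\Theta(n)$, then $\liminf I>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\D$, the expectation of \eqref{eq:AP} is the mean, over the first $u_1$ prefixes of the list, of the average of $p_j(1)$ on the prefix. If $I\to0$, all prefixes of length at least $\varepsilon n$ have average $\pi_1+o_\p(1)$, for each fixed $\varepsilon>0$. The case $s\to0$ follows from Lemma~\ref{lem:stable}(d).

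Every prefix of the canonical list has average at least the overall mean $u_1/u$. If $\liminf I>0$, there is an $\varepsilon>0$ such that, with probability at least $\varepsilon$, at least $\varepsilon n$ of the $p_j(1)$ exceed this mean by $\varepsilon$. The prefixes of length at most $\varepsilon n$ then do so too.

(b) By Lemma~\ref{lem:stable}(d), for a small fixed $\delta$, with probability at least $1/2$ fewer than $u_1/4$ nonseeds have $p_j(1)>1-\delta$. On that event every prefix of length at least $u_1/2$ has average at most $1-\delta/2$.

(c) By the Bhattacharyya bound, the probability that a given labeling $\phi$ is at least as likely as $b$ is at most
\begin{equation}\label{eq:bhatt}
\exp\Big(-C^{-1}\rho\sum_{i<j}\big(B_{\phi(i),\phi(j)}-B_{b_i,b_j}\big)^2\Big).
\end{equation}
Condition iv, applied to two vertices of $\Delta$, shows that for all $k\ne k'$ there is an $l$ with $|B_{kl}-B_{k'l}|\ge\kappa c$.

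Let $\psi$ maximize the likelihood over all labelings with the prescribed sizes, ignoring the seeds. A union bound over $K^n$ labelings shows that w.h.p.\ the sum in \eqref{eq:bhatt} for $\psi$ is $O(n/\rho)=o(n^2c^2)$. Suppose that a class of $\psi$ contains $\varepsilon n$ vertices from each of two blocks $k\ne k'$. Take $l$ as above, and a class of $\psi$ containing at least $n_l/K$ vertices of block $l$. The entry of $B$ that $\psi$ assigns to this pair of classes differs by at least $\kappa c/2$ from $B_{kl}$ or from $B_{k'l}$. The sum is then $\Omega(n^2c^2)$, a contradiction. So each class of $\psi$ lies in a single block, apart from $o_\p(n)$ vertices. Since $S$ is independent of $(b,A)$ and $m\to\infty$, a majority vote of the seeds in each class w.h.p.\ identifies that block. This gives a scheme with $\e\AP\to1$, and $\Lcan$ is at least as good.

If $m=\Theta(n)$, then w.h.p.\ every block has $\Theta(n)$ seeds. For $\phi\in\mathcal B$ with at least $\varepsilon n$ errors, the pairs in $S\times U$ alone make \eqref{eq:bhatt} at most $\exp(-C^{-1}\varepsilon ns)$. A union bound shows that the full and the restricted maximizers both make $o_\p(n)$ errors.

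(d) Consider the number of neighbors of $v$ among the seeds of block $1$, standardized according to its law under $b_v=1$ if $n\rho\to\infty$. Every subsequence has a further subsequence along which its law given $b_v=k$ tends to $N(\theta_k,1)$ for all $k$, or to Poisson$(\theta_k)$ for all $k$. By condition iii, $\theta_k\ne\theta_1$ for $k\ne1$. Finite mixtures from these families are identifiable, so the limit law given $b_v=1$ differs from the unconditional one. Hence some bounded function of $(\D,v)$ has nonvanishing covariance with $\one\{b_v=1\}$, which rules out $I\to0$.
\end{proof}

The rest of the work goes into the following statement.

\begin{proposition}\label{prop:core}
Consider a regular sequence with $s=\Theta(1)$ and $\liminf I>0$. If $\calL$ is a matching scheme or $\calL=\Lres$, then $\liminf\e D(\calL)/n>0$.
\end{proposition}

\subsection{Editing one row}

Assume the hypotheses of Proposition~\ref{prop:core}. Since we will argue by contradiction, we may pass to subsequences. We have $n\rho\ge\kappa^2s$, so we may assume that one of the following two cases holds.

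\begin{itemize}
\item[(G)] $n\rho\to\infty$, $c\to0$, and $(B_{kl}-B_{11})/c\to M_{kl}$. Put $g(a)=Ma$, $r=1/c$ and $\mathbb T=\R$.
\item[(P)] $n\Lambda\to M$, a matrix with positive entries. Then $nW\to M$ and $c=\Theta(1)$. Put $g(a)=\log(Ma)$, $r=1$ and $\mathbb T=\{0,1,2,\dots\}$.
\end{itemize}

In case (G), $\log Wa=B_{11}\one+c(Ma+o(1))$ uniformly on $\Delta$. So in both cases condition iv implies that
\begin{equation}\label{eq:inj}
g(a)-g(a')\text{ is not a constant vector whenever }a\ne a'\text{ in }\Delta .
\end{equation}
In case (P) the vector $M\pi$ is constant, by condition v. Also $M$ is nonsingular there. Indeed, if $Mz=0$, then \eqref{eq:inj} applied to $\pi$ and the normalization of $\pi+\varepsilon z$ shows that $z$ is a multiple of $\pi$, and hence $z=0$.

For $a\in\Delta$ and $y\in\R^K$, let $a\oplus y\in\Delta$ be the normalization of $ae^y$. Then $(a\oplus y)\oplus y'=a\oplus(y+y')$. The map $g$ is Lipschitz on $\Delta$, and $\oplus$ is Lipschitz when $y$ is bounded.

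Let $\mu_n=\mu_n(A)=u^{-1}\sum_{j\in U}\delta_{p_j(A)}$. We give the probability measures on $\Delta$ the Wasserstein-$1$ metric, under which they form a compact space. Along a further subsequence, $\mu_n$ converges in law to a random measure $\mu$. Almost surely $\int a\,d\mu=\pi$, because $\sum_{j\in U}p_j=(u_k)_k$. By Lemma~\ref{lem:stable}(d), $\mu$ almost surely gives no mass to the boundary of $\Delta$. Since $\liminf I>0$, with positive probability $\mu$ is not a point mass.

Fix $a\in\Delta$, $t\in\mathbb T$ and $\varepsilon,\gamma>0$, and define the $\F$-measurable set
\[
Z=\{j\in U\setminus\{v\}:\|\bar p_j-a\|<\varepsilon\}.
\]
The \emph{$(a,t)$-edit} $A^*$ of $A$ equals $A$ if $|Z|<\gamma u$. Otherwise it is obtained as follows, using fresh randomness.
\begin{itemize}
\item In case (P), join $v$ to $t$ uniformly chosen non-neighbors in $Z$, if that many exist.
\item In case (G) with $t\ge0$, join $v$ to each non-neighbor in $Z$ independently with probability $tr/((1-\rho)|Z|)$.
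\item In case (G) with $t<0$, delete each edge from $v$ to $Z$ independently with probability $|t|r/(\rho|Z|)$.
\end{itemize}
The probabilities in case (G) tend to zero, because $r/n=\rho c/s$. Let $J\subset Z$ be the set of vertices whose adjacency to $v$ is changed. An edit does not change $\F$. By Lemma~\ref{lem:stable}(a),
\begin{equation}\label{eq:Z}
|Z|\ge\gamma u\quad\text{w.h.p.\ on the event }\{\mu_n(\ball(a,\varepsilon/2))>2\gamma\},
\end{equation}
where balls are open.

\begin{lemma}\label{lem:edit}
\begin{itemize}
\item[a.] If a function $X_n(b,A,v,\omega)$ tends to zero in probability, then so does $X_n(b,A^*,v,\omega)$. In particular, the distance between $\mu_n(A^*)$ and $\mu_n(A)$ is $o_\p(1)$.
\item[b.] There is a constant $C_t$, depending only on $t$ and $M$, such that on $\{|Z|\ge\gamma u\}$ we have $|J|/r=|t|+o_\p(1)$ and
\[
\|p_v(A^*)-p_v\oplus tg(a)\|\le C_t\varepsilon+o_\p(1).
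\]
In case (P) we also have, for every $j\in J$,
\[
\big\|p_j(A^*)-a\oplus g\big(p_v\oplus(t-1)g(a)\big)\big\|\le C_t\varepsilon+o_\p(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on $(b,\F,\omega)$. In case (G), the row of $v$ in $A^*$ has independent Bernoulli entries whose means differ from the original ones by $O(r/n)=O(\rho c)$. Its likelihood ratio with respect to the original row has second moment $\exp(O(n\rho c^2))=O(1)$, and the claim follows from the Cauchy--Schwarz inequality.

In case (P), a neighborhood of size $d\le\gamma u/2$ arises from at most $d^t$ original neighborhoods. Each of these is at most $(Cn)^t$ times as probable as the new one, and leads to it with probability $O(n^{-t})$. The likelihood ratio is thus $O(d^t)$, and the claim follows because the degree of $v$ is tight.

By Lemma~\ref{lem:stable}(a), $\mu_n(A)$ is within $o_\p(1)$ of the empirical law of the $\bar p_j$. By what was just proved, so is $\mu_n(A^*)$.

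(b) By \eqref{eq:post}, the posterior for $A^*$ is the posterior for $A$ reweighted by
\begin{equation}\label{eq:tilt}
\exp\Big(\pm\sum_{j\in J}\big(B_{\phi(v),\phi(j)}-B_{11}\big)\Big),
\end{equation}
where the sign is that of $t$. Given $(\D,v,J)$, the labeling $b$ still has the posterior law for $A$.

In case (G), given $(b,\F)$, the vertices of $Z$ belong to $J$ independently, with probabilities $(1+O(c))|t|r/|Z|$. Since $r\to\infty$, Chebyshev's inequality gives, for each $l$,
\[
\frac{|\{j\in J:b_j=l\}|}{r}=|t|\,\frac{|\{j\in Z:b_j=l\}|}{|Z|}+o_\p(1)=|t|\,\bar a_l+o_\p(1),
\qquad \bar a=\frac1{|Z|}\sum_{j\in Z}\bar p_j .
\]
The second equality uses Lemma~\ref{lem:stable}(a) and (b), with weights $\one\{j\in Z\}$. So for $\phi$ drawn from the posterior, the exponent in \eqref{eq:tilt} is $t(M\bar a)_{\phi(v)}+o_\p(1)$. For every $\phi$ its absolute value is at most $c|J|$, which w.h.p.\ is at most $|t|+1$. Hence $p_v(A^*)=p_v\oplus tM\bar a+o_\p(1)$, and $\|\bar a-a\|<\varepsilon$.

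In case (P), $J$ can be coupled w.h.p.\ with $t$ independent uniform elements of $Z$. These have density at most $\gamma^{-t}$ with respect to independent uniform elements of $U$. By Lemma~\ref{lem:stable}(c), the posterior law for $A$ of the labels on $\{v\}\cup J$ is within $o_\p(1)$ of a product. By Lemma~\ref{lem:stable}(a), $\|p_j-a\|\le\varepsilon+o_\p(1)$ for $j\in J$. The weight \eqref{eq:tilt} is proportional to $(1+o(1))\prod_{j\in J}M_{\phi(v),\phi(j)}$. Summing out the other labels gives, up to $o_\p(1)$,
\[
p_v(A^*)=p_v\oplus\sum_{i\in J}g(p_i),\qquad
p_j(A^*)=p_j\oplus g\Big(p_v\oplus\sum_{i\in J\setminus\{j\}}g(p_i)\Big).
\]
Lipschitz continuity completes the proof.
\end{proof}

An edit cannot give $v$ a posterior that is atypical for the graph. This yields a closure property of $\mu$.

\begin{lemma}\label{lem:closure}
Almost surely, $q\oplus tg(a)\in\supp\mu$ for all $q,a\in\supp\mu$ and all $t\in\mathbb T$.
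\end{lemma}

\begin{proof}
Enlarge $C_t$ so that it is a Lipschitz constant for $q\mapsto q\oplus tg(a)$, for every $a$. Fix rational $q,a\in\Delta$, $t\in\mathbb T$ and $\varepsilon,\gamma>0$. Let $f:\Delta\to[0,1]$ be continuous, equal to one within distance $3C_t\varepsilon$ of $q\oplus tg(a)$, and zero beyond distance $4C_t\varepsilon$. We claim that the event
\[
\mu(\ball(q,\varepsilon))>2\gamma,\qquad\mu(\ball(a,\varepsilon/2))>2\gamma,\qquad\textstyle\int f\,d\mu=0
\]
has probability zero. Suppose not. By the portmanteau theorem and a diagonal argument, there are $\delta_n\to0$ such that, with probability bounded below, $\mu_n$ satisfies the first two inequalities and $\int f\,d\mu_n<\delta_n$. Given $\D$, the vector $p_v$ has law $\mu_n$. So the probability remains bounded below if we also require $p_v\in\ball(q,\varepsilon)$.

Perform the $(a,t)$-edit. By \eqref{eq:Z} and Lemma~\ref{lem:edit}, there are $\delta_n'\to0$ such that, with probability bounded below,
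\[
f(p_v(A^*))=1\qquad\text{and}\qquad\textstyle\int f\,d\mu_n(A^*)<\delta'_n .
\]
For $A$ in place of $A^*$, this event has probability at most $\delta_n'$. This contradicts Lemma~\ref{lem:edit}(a), and proves the claim. The lemma follows by taking a countable union and letting $\varepsilon\to0$, since supports are closed.
\end{proof}

\subsection{An accept--reject--accept pattern}

Fix a measure $\nu$ in the support of the law of $\mu$ that is not a point mass and has all the almost sure properties above. Let $\cS=\supp\nu$. The next lemma is deterministic.

\begin{lemma}\label{lem:pattern}
There are levels $0<\alpha<\beta<1$ with
\begin{equation}\label{eq:levels}
\nu\{x:x_1\ge\beta\}<\pi_1<\nu\{x:x_1>\alpha\},
\end{equation}
points $q,a,a'\in\cS$, and numbers $0<t_1<t_2<t_3$ in $\mathbb T$ such that
\begin{equation}\label{eq:pattern}
\big(q\oplus t_1g(a')\big)_1>\beta,\qquad
\big(q\oplus t_2g(a)\big)_1<\alpha,\qquad
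\big(q\oplus t_3g(a')\big)_1>\beta .
\end{equation}
Moreover $a$ and $a'$ are \emph{secure}. Here $x\in\cS$ is called secure if $x_1>\beta$ and, in case (P), also $(x\oplus g(x'))_1>\beta$ for every $x'\in\cS$.
\end{lemma}

\begin{proof}
Let $\tau$ be the largest number with $\nu\{x_1\ge\tau\}\ge\pi_1$. Since $\nu$ does not charge the boundary of $\Delta$, there is a point $z\in\cS$ with positive entries and $z_1\ge\tau$.

Call two blocks $k,l$ equivalent if $g(x)_k=g(x)_l$ for all $x\in\cS$. By \eqref{eq:inj} there are $N\ge2$ equivalence classes. Let $\Gamma$ be the class of block $1$. Let $H$ be the $N$-dimensional space of vectors that are constant on classes, so that $g(\cS)\subset H$. Choose $\beta$ with
\[
z_1<\beta<\frac{z_1}{\sum_{k\in\Gamma}z_k},
\]
and then $\alpha>0$ small. These levels satisfy \eqref{eq:levels}. Define
\[
\ell(y)=y_1-\max_{k\notin\Gamma}y_k ,
\]
a continuous, superadditive and positively homogeneous function. For $y\in H$,
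\begin{equation}\label{eq:lead}
(z\oplus y)_1>\beta\ \text{ if $\ell(y)$ is large enough},\qquad
(z\oplus y)_1<\alpha\ \text{ if $-\ell(y)$ is large enough}.
\end{equation}
We will also use the following consequence of the Vandermonde determinant. If $y\in H$ takes distinct values on distinct classes and $x$ has positive entries, then
\begin{equation}\label{eq:vdm}
x,\ x\oplus y,\ \dots,\ x\oplus(N-1)y\quad\text{are linearly independent.}
\end{equation}

\emph{Case (G).} Let $H_0\subset H$ be the span of $g(\cS)$ and the constants. By Lemma~\ref{lem:closure}, $z\oplus y\in\cS$ for all $y\in H_0$. A generic $y\in H_0$ separates the classes, so by \eqref{eq:vdm} the differences of points of $\cS$ span a space of dimension at least $N-1$. By \eqref{eq:inj}, $M$ is injective modulo constants on vectors of sum zero. Hence $\dim H_0\ge N$, and $H_0=H$.

In particular $z\oplus t\one_\Gamma\in\cS$ for all $t$. Two large values of $t$ give distinct secure points $a,a'$ with positive entries. The vector $y=g(a)-g(a')$ is not constant. After exchanging $a$ and $a'$ if necessary, $y_k>y_1$ for some $k$. Choose $t_2>0$ so large that $(a\oplus t_2y)_1<\alpha$, and put $q=a\oplus(-t_2g(a'))\in\cS$. Then
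\[
q\oplus t_2g(a)=a\oplus t_2y,\qquad q\oplus t_2g(a')=a .
\]
So \eqref{eq:pattern} holds for $t_1<t_2<t_3$ sufficiently close together.

\emph{Case (P).} Let $\mathcal G$ be the set of finite sums of elements of $g(\cS)$, including the empty sum. Let $\mathcal K$ be the convex cone generated by $g(\cS)$. Positive rational multiples of elements of $\mathcal G$ are dense in $\mathcal K$. By Lemma~\ref{lem:closure}, $z\oplus y\in\cS$ for all $y\in\mathcal G$.

Write $M\pi=d\one$. Since $\nu$ has mean $\pi$, each $\nu_k(dx)=d^{-1}(Mx)_k\,\nu(dx)$ is a probability measure with support $\cS$. The vectors $y^{(k)}=\int g\,d\nu_k\in\mathcal K$ satisfy
\[
y^{(k)}_k-y^{(k)}_l=\operatorname{KL}(\nu_k\,\|\,\nu_l),
\]
which is positive unless $k$ and $l$ are equivalent. Thus $\ell(y^{(1)})>0>\ell(y^{(k)})$ for $k\notin\Gamma$.

We first show that the secure points span the linear span of $\cS$. By density, choose $y^*\in\mathcal G$ with $\ell(y^*)>0$, and $y\in\mathcal G$ that separates the classes. Since $g$ is bounded, \eqref{eq:lead} shows that for a large integer $R$ the points $z\oplus(Ry^*+iy)$, $0\le i<N$, are secure. They are linearly independent by \eqref{eq:vdm}. On the other hand, $M$ maps the span of $\cS$ injectively into $H$, so that span has dimension at most $N$.

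Next take $k\notin\Gamma$ and a point $y^\circ$ on the segment from $y^{(1)}$ to $y^{(k)}$ with $\ell(y^\circ)=0$. Then $y^\circ_l=y^\circ_1$ for some $l\notin\Gamma$. The point $y^\circ$ is the integral of $g$ against a measure with support $\cS$. Any linear functional that is nonnegative on $\mathcal K$ and vanishes at $y^\circ$ therefore vanishes on $g(\cS)$. Hence $y^\circ$ lies in the relative interior of $\mathcal K$.

The ratio $(Mx)_l/(Mx)_1$ is not constant over secure points $x$. Otherwise a relation $(Mx)_l=\theta(Mx)_1$ would hold on the whole span of $\cS$. Taking $x=\pi$ would give $\theta=1$, and then $l\in\Gamma$. So there are secure points $a,a'$ with
\[
g(a)_l-g(a)_1>g(a')_l-g(a')_1 .
\]
Choose a rational $\eta>0$ with $y^\circ-\eta g(a')\in\mathcal K$. For $\delta>0$ put $y'=y^\circ-\eta g(a')+\delta y^{(1)}\in\mathcal K$. If $\delta$ is small, then
\[
\ell(y'+\eta g(a'))>0>\ell(y'+\eta g(a)).
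\]
The first inequality follows from superadditivity, and the second from comparing coordinates $1$ and $l$. By density and homogeneity, we can keep both inequalities with $y'\in\mathcal G$ and $\eta$ a positive integer. For a large integer $R$, put $q=z\oplus Ry'$, $t_2=R\eta$, $t_1=t_2-1$ and $t_3=t_2+1$. Then \eqref{eq:pattern} follows from \eqref{eq:lead}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:iff} and~\ref{thm:general}}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Suppose that $\e D(\calL)=o(n)$ along a subsequence, and make the reductions above. Take the objects of Lemma~\ref{lem:pattern}. Choose $\alpha'<\alpha$ and $\beta'>\beta$ such that \eqref{eq:pattern}, and the security of $a$ and $a'$, remain true at the levels $\alpha',\beta'$. Fix $\varepsilon>0$ small compared with the remaining margins in these inequalities, taking into account the constants $C_{t_i}$ and the Lipschitz constants of $g$ and $\oplus$.

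There are $\gamma>0$ and an open metric ball $\cO$ about $\nu$ with two properties. Every measure in $\cO$ satisfies \eqref{eq:levels} with margin $\gamma$, and gives mass more than $2\gamma$ to each of the balls of radius $\varepsilon/2$ about $q$, $a$ and $a'$. Let $\cO'$ be the ball about $\nu$ with half the radius of $\cO$, and put
\[
E_n=\{\mu_n\in\cO',\ \|p_v-q\|<\varepsilon\}.
\]
Since $\nu$ is in the support of the law of $\mu$, we have $\liminf\p(E_n)\ge2\gamma\,\p(\mu\in\cO')>0$.

\emph{Step 1: exceptional vertices are rare.} Let $Y(A)=\emptyset$ if $\mu_n(A)\notin\cO$, and otherwise let
\[
Y(A)=\{j\in U:p_j(1)>\beta',\ \hat\phi(j)\ne1\}\cup\{j\in U:p_j(1)<\alpha',\ \hat\phi(j)=1\}.
\]
Let $Y'(A)=\{j\in U:\|p_j-\bar p_j\|>\varepsilon\}$, and let $\partial v$ be the set of neighbors of $v$. We claim that
\begin{equation}\label{eq:rare}
\frac{|Y\cup Y'|}{n},\qquad\one\{v\in Y\},\qquad\frac{|\partial v\cap Y|}{n\rho},\qquad
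\text{and in case (G)}\quad\frac{|\partial v\cap Y'|}{n\rho}
\end{equation}
all tend to zero in probability.

Let $\tau_n$ be the $u_1$-th largest of the values $p_j(1)$, $j\in U$. Then $D(\calL)=\sum_{j\in T\triangle T^*}|p_j(1)-\tau_n|$, and $\alpha\le\tau_n\le\beta$ w.h.p.\ on $\{\mu_n\in\cO\}$. Since $T$ differs from $U\cap\hat\phi^{-1}(1)$ in $o_\p(n)$ vertices, it follows that $\e|Y|=o(n)$. Lemma~\ref{lem:stable}(a) gives $\e|Y'|=o(n)$. The set $Y$ does not depend on $v$, so $\p(v\in Y)\to0$ and
\[
\e|\partial v\cap Y|\le\frac1u\,\e\sum_{j\in Y}\deg(j)\le\frac1u(\e|Y|)^{1/2}\Big(\sum_j\e\deg(j)^2\Big)^{1/2}=o(n\rho).
\]
In case (G), changing $A_{vj}$ from $0$ to $1$ changes $p_j$ by $O(c)=o(1)$ and leaves $\bar p_j$ unchanged. Given $b$, it multiplies the probability of the graph by at most $\rho/\kappa$. So for large $n$,
\[
\p(A_{vj}=1,\ j\in Y')\le(\rho/\kappa)\,\p(\|p_j-\bar p_j\|>\varepsilon/2).
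\]
Summing over $j$ and using Lemma~\ref{lem:stable}(a) completes the proof of the claim.

\emph{Step 2: three edits.} Let $A^1,A^2,A^3$ be the $(a',t_1)$-, $(a,t_2)$- and $(a',t_3)$-edits of $A$, made with independent fresh randomness. Each of them only adds edges, from $v$ to a set $J_i$. Let $\phi^i$ be the labeling that the scheme selects for $A^i$, using the same $\omega$ each time. By Lemma~\ref{lem:edit}(a), the quantities \eqref{eq:rare} tend to zero for each $A^i$. By \eqref{eq:Z} and Lemma~\ref{lem:edit}, w.h.p.\ on $E_n$ we have $\mu_n(A^i)\in\cO$ and $|J_i|=(t_i+o_\p(1))r$. Since $v\notin Y(A^i)$ w.h.p., Lemma~\ref{lem:edit}(b) and \eqref{eq:pattern} show that w.h.p.\ on $E_n$
\begin{equation}\label{eq:labels}
\phi^1(v)=1,\qquad\phi^2(v)\ne1,\qquad\phi^3(v)=1 .
\end{equation}
The scheme $\Lres$ does not see edges within $U$, so for it $\phi^1=\phi^2$. This is already a contradiction. From now on $\calL$ is a matching scheme.

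\emph{Step 3: the new neighbors receive the label $1$.} We show that on $E_n$, for all $i,i'\in\{1,2,3\}$,
\begin{equation}\label{eq:ones}
|\{j\in J_{i'}:\phi^i(j)\ne1\}|=o_\p(r).
\end{equation}
Put $Q=Y(A^i)\cup Y'(A^i)$. If $j\in J_{i'}\setminus Q$, then $p_j(A^i)$ is within $2\varepsilon$ of $a$ or $a'$. Its first coordinate exceeds $\beta'$, and so $\phi^i(j)=1$ provided that $\mu_n(A^i)\in\cO$.

If $i'\ne i$, then given $(b,A,v,\omega,A^i)$ each vertex belongs to $J_{i'}$ with probability $O(r/n)$. Since $|Q|=o_\p(n)$, this gives $|J_{i'}\cap Q|=o_\p(r)$.

Let $i'=i$ in case (G). The coordinates of the row and of its edit are independent across $j$ given $(b,\F)$. Hence, given $(b,v,\omega,A^i)$, each neighbor of $v$ in $A^i$ belongs to $J_i$ with probability $O(r/(n\rho))$. Only $o_\p(n\rho)$ of these neighbors lie in $Q$, so again $|J_i\cap Q|=o_\p(r)$.

Let $i'=i$ in case (P), and let $x\in\{a,a'\}$ be the point used in this edit. We have $q\oplus(t_i-1)g(x)\in\cS$, and $x$ is secure. By the last assertion of Lemma~\ref{lem:edit}(b), w.h.p.\ on $E_n$ the first coordinate of $p_j(A^i)$ exceeds $\beta'$ for every $j\in J_i$. Since $n\rho=O(1)$, w.h.p.\ $v$ has no neighbor in $Y(A^i)$. So $\phi^i=1$ on $J_i$, and \eqref{eq:ones} is proved.

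\emph{Step 4: monotonicity.} The edits do not change $\widehat B$ or $h$. Adding a constant to $\widehat B$, or multiplying $\widehat B$ and $h$ by the same positive number, does not change the maximizers of \eqref{eq:obj}. We may therefore assume that w.h.p.\ $\widehat B_{11}=0$, $\max_{k,l}|\widehat B_{kl}|\le1$, and $|\widehat B_{k1}|\ge\kappa'$ for $k\ne1$. We have
\[
\Psi_{A^i}(\phi)=\Psi_A(\phi)+\sum_{j\in J_i}\widehat B_{\phi(v),\phi(j)} .
\]
Work on $E_n$, and let $k=\phi^2(v)$. For $i\in\{1,3\}$, the optimality of $\phi^i$ for $A^i$ and of $\phi^2$ for $A^2$, together with \eqref{eq:labels} and \eqref{eq:ones}, gives
\begin{align*}
\Psi_A(\phi^i)&\ge\Psi_A(\phi^2)+t_i\,r\widehat B_{k1}-o_\p(r),\\
\Psi_A(\phi^2)+t_2\,r\widehat B_{k1}&\ge\Psi_A(\phi^i)-o_\p(r).
\end{align*}
Adding these, $(t_2-t_i)\widehat B_{k1}\ge-o_\p(1)$ for both $i=1$ and $i=3$. Since $t_1<t_2<t_3$, it follows that $\widehat B_{k1}=o_\p(1)$ on $E_n$. But w.h.p.\ on $E_n$ we have $k\ne1$, and so $|\widehat B_{k1}|\ge\kappa'$. This contradicts $\liminf\p(E_n)>0$.
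\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
By Lemma~\ref{lem:extremes}(a) and (c), applied along subsequences, \eqref{eq:middle} implies $s=\Theta(1)$ and $\liminf I>0$. Apply Proposition~\ref{prop:core} and \eqref{eq:gap}. The last sentence of Theorem~\ref{thm:main} follows by passing to a subsequence along which $\e\AP(\Lcan)$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Each of (a) and (b) implies (c), by Theorem~\ref{thm:main}. If $s$ has a limit point in $(0,\infty)$, then parts (a), (b) and (d) of Lemma~\ref{lem:extremes} give a limit point of $\e\AP(\Lcan)$ in $(\pi_1,1)$. So (c) implies (d). Under (d), every subsequence has a further subsequence with $s\to0$ or $s\to\infty$. Along it both schemes are consistent, by Lemma~\ref{lem:extremes}(a) and (c). So (d) implies (a) and (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bisection}}

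We show that slowly many seeds reveal nothing except the global sign, and then apply Proposition~\ref{prop:core}. Under condition ii, $s=\Theta(\lambda)=\Theta(1)$.

\emph{Step 1: the seedless posterior of $bb^\top$ has small covariance.} Let $v$ be uniform in $V$, let $\F_0$ consist of $v$ and the graph with $v$ removed, and write $\langle\cdot\rangle_0$ for expectation over $b$ given $\F_0$. Let $\e_0$ denote expectation when the row of $v$ has independent Bernoulli$(\bar\rho)$ entries, and let $\zeta_j$ be these entries, standardized. The likelihood ratio of the true row is
\[
L=\prod_{j\ne v}\big(1\pm\sqrt{\lambda/n}\;b_vb_j\zeta_j\big),
\]
where the sign is that of $\Lambda_{\rm in}-\Lambda_{\rm out}$. Its factors are bounded, with mean one and variance $\lambda/n$, so $\e_0L^4=O(1)$.

Let $f=b_ib_j-\langle b_ib_j\rangle_0$. Given $\F_0$, the row has density $\langle L\rangle_0$, and $\e[f\mid A,v]=\langle fL\rangle_0/\langle L\rangle_0$. Lemma~\ref{lem:stable}(a) with $m=0$ therefore gives $\e\,\e_0|\langle fL\rangle_0|\to0$, uniformly in $i,j$. The fourth moment bound upgrades this to convergence in $L^2$. By Parseval's identity,
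\[
\frac{\lambda^2}{n^2}\,\e\sum_{k<l;\ k,l\ne v}\langle fb_kb_l\rangle_0^2\ \le\ \e\,\e_0\langle fL\rangle_0^2\ \to0 .
\]
Regard $X=bb^\top/n$ as a unit vector in the Frobenius norm, and let $\Sigma$ be its covariance operator given $\F_0$. Averaging over $i,j$ shows that the Hilbert--Schmidt norm of $\Sigma$ tends to zero in $L^2$. Hence $\e\|\Sigma\|_{\rm op}\to0$.

\emph{Step 2: seeds do not improve the optimal accuracy.} Choose $m\to\infty$ so slowly that $m=o(n)$ and $2^m\,\e\|\Sigma\|_{\rm op}\to0$. Reveal $m$ uniform seeds. The resulting seeded sequence is regular. Conditioning on an event of conditional probability $P$ moves the mean of $X$ by at most $(\|\Sigma\|_{\rm op}/P)^{1/2}$. Summing over the values of $b_{|S}$,
\[
\e\big\|\e[X\mid\F_0,S,b_{|S}]-\langle X\rangle_0\big\|_F^2\le2^m\,\e\|\Sigma\|_{\rm op}\to0 .
\]
Let $x=\e[b\mid\D]$. Since $v\notin S$ w.h.p., Lemma~\ref{lem:stable}(a) and (c) now give $\|\langle X\rangle_0-xx^\top/n\|_F=o_\p(1)$.

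Let $y$ minimize $\|\langle X\rangle_0-yy^\top/n\|_F$. This vector is computed without the seeds, and $\|xx^\top-yy^\top\|_F=o_\p(n)$. Since $\|xx^\top-yy^\top\|_F^2\ge\frac12\|x-y\|_2^2\|x+y\|_2^2$, one of $\pm y$ is within $o_\p(\sqrt n)$ of $x$ in Euclidean norm. Therefore
\[
\acc^*\ \ge\ \frac12+\frac{\e|\langle\operatorname{sign}(y),x\rangle|}{2n}\ \ge\ \mathrm{opt}-o(1),
\qquad\text{where}\quad\mathrm{opt}=\frac12+\frac{\e\|x\|_1}{2n}.
\]
Here $\mathrm{opt}$ is the largest expected fraction of correct labels attainable from $\D$.

Conversely, orient any seedless estimator so that it agrees with the majority of the seeds. Since $m\to\infty$, its expected fraction of correct labels is then at least its expected accuracy minus $o(1)$. Hence $\acc^*=\mathrm{opt}+o(1)$. In particular, the hypothesis $\liminf\acc^*>1/2$ gives $\liminf I>0$.

\emph{Step 3: conclusion.} Orient $\hat\phi$ by the seeds. It remains a maximizer of \eqref{eq:obj} with $\widehat B=B$, where $h$ is the contribution of the edges incident to seeds if $\phi$ is a bisection, and $-\infty$ otherwise. Its first block contains $u_1+O(m)$ nonseeds, so listing these first defines a matching scheme $\calL$. Given $\D$, the classifier that puts exactly the nonseeds of $T^*$ in the first block has, in expectation, $2D(\calL)+O(m)$ more correct labels than the oriented $\hat\phi$. Hence
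\[
\e\acc(\hat\phi)\ \le\ \mathrm{opt}-\frac{2\,\e D(\calL)}n+o(1)\ =\ \acc^*-\frac{2\,\e D(\calL)}n+o(1),
\]
and Proposition~\ref{prop:core} completes the proof. \qed

\end{document}
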